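# Estimating a shared subspace from angles alone: the exact minimax risk and its error floor

Claude

*Autonomous unpublished manuscript*

## Abstract

AJIVE estimates the subspace shared by $K$ noisy low-rank $n\times d$ matrices in two stages. It replaces each matrix by its leading singular subspace, and then averages the projectors. Yang and Ma observed that its error need not vanish as $K$ grows, and asked whether this barrier is fundamental. We prove that it is information-theoretic for every method with the same first stage, even under i.i.d. Gaussian noise of known variance.

For fixed ranks, proportional dimensions and $\log K=o(n^{1/3})$, we find a sharp signal threshold. Above it, we compute the limiting minimax risk over all second stages and show that AJIVE attains it, constant included. For large $K$, the optimal error is the angle $\varphi<\pi/4$ given by
$$\sin 2\varphi=\frac{\varepsilon\sqrt{1-\theta}}{\theta\sqrt{1-\varepsilon}},$$
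where $\theta$ is the misalignment of the unique subspaces and $\varepsilon<\theta$ is the squared error of a single SVD. When $\varepsilon>\theta$, every second stage fails. We also determine the minimax rate at every signal-to-noise ratio. The lower bounds use a construction that turns agreement in the law of large numbers into indistinguishability from superpolynomially many matrices.

## 1 Introduction

A common way to combine several datasets is to compress each one to a subspace and then look for directions on which the subspaces agree. The standard model for this task is JIVE [LHMN13]:
$$A_k=U^\star V_k^{\star\top}+U_k^\star W_k^{\star\top}+E_k\in\mathbb R^{n\times d},\qquad 1\le k\le K. \tag{1}$$
Here $U^\star$ spans the shared subspace, $U_k^\star$ spans a subspace unique to the $k$-th matrix, and $E_k$ is noise.

AJIVE [FJHM18] follows this recipe. Yang and Ma [YM25] proved that it is rate-optimal at high signal-to-noise ratio (SNR). Their upper bound also contains a term of order $n\sigma^2/(\theta\sigma_{\min}^2)$ that does not decrease with $K$. They exhibited a floor for one oracle-aided estimator and left an information-theoretic lower bound open. This raises two questions.

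- **Where is the accuracy lost?** Averaging uses only the first moment of the $K$ estimated subspaces. With many matrices, a better second stage could use their whole distribution to undo the bias.
- **How much is lost?** The known worst-case guarantees hold up to constants and logarithms, under small-noise conditions. They give neither the height of the floor nor the point at which estimation breaks down.

**Our contributions.** Call an estimator *angle-based* if it depends on the data only through the $K$ first-stage subspaces.

- **Exact minimax risk.** We compute the limiting minimax risk of angle-based estimation above a sharp threshold, for fixed or growing $K$. Unmodified AJIVE attains it. Below the threshold, every angle-based estimator has risk at least $1/2$ (Theorem 1).
- **The floor at every SNR.** The angle-based minimax rate is the first-order rate of [YM25] plus their non-diminishing term (Theorem 2).
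- **The source of the floor.** The limiting floor disappears if each matrix also reports its leading singular values, paired with their singular vectors (Proposition 1).

### 1.1 Related work

**Theory for JIVE.** Li and Lyu [LL25] sharpened the upper bound of [YM25] and showed that the bias cancels under sign-symmetric loadings. They also proved a lower bound of order $n\sigma^2/\sigma_{\min}^2$ for AJIVE itself, with ranks one and constant $\theta$. Song, Yang and Ma [SYM26] traced the bias to unequal *leakage* of the singular vectors. For $K=2$, they corrected it using the singular values and obtained the unrestricted minimax rate. Neither work bounds what a different second stage can do. The minimax lower bounds of [YM25] vanish as $K\to\infty$.

**Proportional asymptotics.** The limiting error of a single SVD is due to [Pau07, BN12], whose resolvent approach we follow. Baharav et al. [BNIM25] computed the pointwise limit of projector averaging for fixed $K$, allowing partially shared components. We use their reduction to a Gram matrix. Our worst-case analysis rests on a multiplicative perturbation inequality, related to the $\sin2\Theta$ theorems of [DK70, Li00].

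**Incidental parameters.** As noted in [YM25], model (1) is a Neyman–Scott problem [NS48]. The ambiguity we find resembles the one in Gaussian errors-in-variables regression [Rei50]. Neumann series of near-identity Markov operators are a known tool for bias reduction [HM88, Kol21]. We apply the adjoint series to densities in order to construct priors.

**Notation.** We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. A *frame* is a matrix with orthonormal columns, and $\mathcal O^{n\times r}$ is the set of $n\times r$ frames. For a projector $P$, put $P^\perp=I-P$. We abbreviate $K^{-1}\sum_{k=1}^K$ to $\operatorname{avg}_k$. Positive constants $c,C$ may change from line to line.

## 2 Background

### 2.1 Observation model

Fix ranks $r,q\ge1$ and put $m=r+q$. In (1), let $U^\star\in\mathcal O^{n\times r}$ and $U_k^\star\in\mathcal O^{n\times q}$ with $U^{\star\top}U_k^\star=0$. All noise entries are independent $N(0,\sigma^2)$. Write $A_k^\star=A_k-E_k$. Following [YM25], the parameter space $\Theta$ is defined by
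$$\Big\|\operatorname{avg}_kU_k^\star U_k^{\star\top}\Big\|\le1-\theta,\qquad \sigma_m(A_k^\star)\ge\sigma_{\min}\quad\text{for all }k.$$
Throughout, $n\to\infty$ and $d/n\to\gamma\in(0,\infty)$. Define
$$s=\frac{\sigma_{\min}^2}{n\sigma^2},\qquad \varepsilon=\min\Big\{1,\frac{s+\gamma}{s(s+1)}\Big\}.$$
The number $\varepsilon$ is the limiting squared sine of the angle between a singular vector of strength $\sigma_{\min}$ and its estimate. For square matrices with $s\ge1$, it equals $n\sigma^2/\sigma_{\min}^2$.

### 2.2 Angle-based estimators

Let $\bar U_k=[U^\star,U_k^\star]$ and $P_k=\bar U_k\bar U_k^\top$. Let $\widetilde P_k$ be the projector onto the top-$m$ left singular subspace of $A_k$. AJIVE returns the top $r$ eigenvectors of $\operatorname{avg}_k\widetilde P_k$.

**Definition 1.** An estimator $\widehat U\in\mathcal O^{n\times r}$ is *angle-based* if it is a possibly randomized function of $\widetilde P_1,\dots,\widetilde P_K$. It may use $\sigma,\sigma_{\min},\theta$ and the ranks.

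With known ranks, this class contains AJIVE with any fixed weights, distributed PCA [FWWZ19], and products of projections [STG24]. It also contains every robust, likelihood-based or Bayesian aggregation of the subspaces. Define
$$R_{\rm angle}=\inf_{\widehat U\text{ angle-based}}\ \sup_\Theta\ \mathbb E\big\|\widehat U\widehat U^\top-U^\star U^{\star\top}\big\|^2,$$
and let $R_{\rm AJIVE}$ be the same supremum for AJIVE.

## 3 Exact minimax risk of angle-based estimation

Our main result is the following. Its proof is in Appendix B.

**Theorem 1.** *Fix $s$ and $\theta$. Let $K=K_n\to K_\infty\in\{2,3,\dots,\infty\}$ with $\log K=o(n^{1/3})$. Assume that $\vartheta:=\theta/(1-1/K_\infty)$ lies in $(0,1)$.*

*(a) Suppose $\varepsilon<\vartheta$. Put $\mu=1-\vartheta$, $\beta=1/(1-\varepsilon)$, and*
$$p(\omega)=\frac{\mu(\omega-1)(\beta-\omega)}{\vartheta(\beta-\mu\omega^2)},\qquad w(\omega)=\frac1{1+(\omega-1)/K_\infty}.$$
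*Then*
$$\lim R_{\rm angle}=\lim R_{\rm AJIVE}=\mathcal R:=\max_{1\le\omega\le\beta}\big\{1-(1-p(\omega))\,w(\omega)\big\}. \tag{2}$$
*If $K_\infty=\infty$, then $\mathcal R=\sin^2\varphi$, where $0<\varphi<\pi/4$ and*
$$\sin2\varphi=\frac{\varepsilon\sqrt{1-\theta}}{\theta\sqrt{1-\varepsilon}}. \tag{3}$$

*(b) If $\varepsilon>\vartheta$, then $\liminf R_{\rm angle}\ge q/(q+1)$.*

**The height of the floor.** For small $\varepsilon$, formula (3) gives an error of about $\varepsilon\sqrt{1-\theta}/(2\theta)$. The formula also holds far from this regime. For example, take $n=d$, $\theta=1/2$ and $\sigma_{\min}=2\sigma\sqrt n$. The best worst-case error for large $K$ is then about $12$ degrees.

**Finitely many matrices.** At $\omega=\beta$, the expression in (2) equals $\varepsilon/(K_\infty(1-\varepsilon)+\varepsilon)$. This is the risk of projector averaging when there are no unique components [BNIM25]. The maximum over $\omega$ gives the worst combination of this variance with the bias that the unique components cause.

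**A threshold that more matrices do not remove.** A single matrix is informative once $\varepsilon<1$. Separating shared from unique directions by angles requires $\varepsilon<\vartheta$. Past that point, the risk is at least that of guessing a direction at random in a space of dimension $q+1$.

## 4 Minimax rates at every signal-to-noise ratio

The next theorem lets $s$ and $\theta$ vary freely with $n$. Its proof is in Appendix C.

**Theorem 2.** *There are $c,C>0$, depending only on $r,q,\gamma$, such that the following holds for all large $n$. For every $\sigma,\sigma_{\min}>0$, every $0<\theta\le1/10$ and every $2\le K\le\exp(cn^{1/3})$,*
$$c\,\psi^2\le R_{\rm angle}\le R_{\rm AJIVE}\le C\psi^2,$$
*where*
$$\psi=\min\Big\{1,\ \frac{\sigma}{\sigma_{\min}}\sqrt{\frac nK+\frac1{K\theta}}+\frac{n\sigma^2}{\theta\,\sigma_{\min}^2}\Big\}.$$

The main content is the lower bound for the last term. It shows that the non-diminishing term of [YM25], including its dependence on $\theta$, is necessary for every second stage. The hard instances have condition number at most $3$.

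For fixed ranks, the upper bound removes the logarithms, condition numbers and small-noise assumptions from the worst-case bounds of [YM25, LL25]. It holds for all $K$.

**Remark 1.** The guarantee of [YM25] has failure probability $O(K(n\vee d)^{-10})$. Our range of $K$ therefore contains the whole range in which that guarantee is informative.

## 5 Where the information is lost

**Why every second stage fails.** We sketch the argument for $r=q=1$. Let $u$ be the shared direction, and scatter the unique directions isotropically around a vector $h\perp u$. By symmetry, the law of $\widetilde P_k$ is determined by the law of its compression $M_k$ to the plane spanned by $u$ and $h$.

This $2\times2$ matrix concentrates around a limit $M_0$. If the singular values of $A_k^\star$ are unequal, $u$ need not be an eigenvector of $M_0$. Reflecting the instance across an eigenvector of $M_0$ then moves $u$ and preserves $M_0$.

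Equal limits do not give a lower bound, because the fluctuations of $M_k$ can still distinguish the two instances. However, the loadings have three free parameters, as many as $M_k$ has. We randomize them so that the whole law of $M_k$ is reflection invariant, up to $\exp(-cn^{1/3})$ in total variation.

**Keeping the singular values.** The ambiguity disappears once we know which directions in each subspace are weak. The next result applies the bias-correction idea of [SYM26] to many matrices. We include it for contrast and prove it in Appendix D.

Let $(\widetilde\sigma_{k,i},\widetilde u_{k,i})_{i\le m}$ be the leading singular values and left singular vectors of $A_k$. For $z>(1+\sqrt\gamma)^2$, let $t>\sqrt\gamma$ solve $z=(t+1)(t+\gamma)/t$, and set $f(z)=t(t+1)/(t^2-\gamma)$. For smaller $z$, set $f(z)=1$.

**Proposition 1.** *Fix $s>\sqrt\gamma$ and $\theta\in(0,1)$. Let $K\to\infty$ with $\log K=o(n^{1/3})$. Then the top $r$ eigenvectors of*
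$$\sum_{k\le K}\sum_{i\le m}f\Big(\frac{\widetilde\sigma_{k,i}^2}{n\sigma^2}\Big)\widetilde u_{k,i}\widetilde u_{k,i}^\top$$
*have worst-case risk tending to zero.*

For $\theta<\varepsilon<1$, the truncated SVDs thus determine the shared subspace consistently, while their column spaces leave a risk of at least $1/2$.

## 6 Discussion

In the minimax sense, the floor of AJIVE is created entirely by its first stage. Once each matrix has been reduced to a subspace, averaging projectors is asymptotically optimal throughout the region $\varepsilon<\vartheta$. An improvement in the worst case must change what each matrix reports.

Our results assume fixed ranks and $d\asymp n$, and the lower bounds stop at $K=\exp(cn^{1/3})$. We do not claim exact non-identifiability for fixed $n$ and $K=\infty$. Whether far larger values of $K$ eventually help an angle-based method remains open.

## A Auxiliary lemmas

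Rescale so that $\sigma^2=1/n$ and $\sigma_{\min}^2=s$. Put $\eta=n^{-1/3}$. A probability or a total variation distance is *negligible* if it is at most $e^{-cn^{1/3}}$ for large $n$.

We identify spaces of symmetric or triangular matrices with Euclidean spaces through the Frobenius norm. Complex balls are written $\mathbb B(x,a)$ and real balls $\mathsf B(x,a)$. Transposes never involve conjugation. A holomorphic map is *real* if it sends real points to real points.

Let $J=[I_m,0]\in\mathbb R^{m\times d}$. A right rotation of the signal does not change the law of $\widetilde P_k$. By the polar decomposition, we may therefore write
$$A_k^\star=\bar U_kX_k^{-1}J,\qquad 0\prec X_k\preceq s^{-1/2}I.$$

### A.1 Reduction by symmetry

**Lemma 1.** *Let $\bar U\in\mathcal O^{n\times m}$. Let $\widetilde P$ be a random rank-$m$ projector whose law is invariant under the orthogonal maps fixing $\bar U$. Define its leakage by $T=I-\bar U^\top\widetilde P\bar U$. Then $\widetilde P$ can be realized as $FF^\top$, where*
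$$F=\bar U(I-T)^{1/2}+NT^{1/2}$$
*and $N$ is a uniform $m$-frame orthogonal to $\bar U$, independent of $T$. In particular, the total variation distance between two such projectors equals that between their leakages.*

*Proof.* The CS decomposition gives this representation with some frame $N$. Now apply an independent uniform orthogonal map fixing $\bar U$. This preserves $T$ and the law of $\widetilde P$, and it makes $N$ uniform. ∎

For any fixed $Q\in\mathcal O^{n\times m}$, such a frame satisfies
$$\mathbb E\|Q^\top N\|_F^2\le\frac{m^2}{n-m},\qquad \mathbb P(\|Q^\top N\|>\eta)\text{ is negligible}. \tag{4}$$

### A.2 The leakage is a holomorphic function of the signal

Define $\phi(x)=(1+\gamma x^2)/(1+x^2)$. The function $x^2\phi(x)$ has positive derivative for $x>0$ and equals $1$ at $x=\gamma^{-1/4}$. When $s>\sqrt\gamma$, it equals $\varepsilon$ at $x=s^{-1/2}$.

**Lemma 2.** *Fix $0<\bar x<\gamma^{-1/4}$ and let $\mathcal K=\{X:0\preceq X\preceq\bar xI\}$. There are a neighborhood $\mathcal U$ of $\mathcal K$ in the complex symmetric matrices and deterministic real holomorphic maps $\phi_n\to\phi$, uniformly on $\mathcal U$, with the following property.*

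*Outside a negligible event for the noise $E$, there is a real holomorphic map $\widehat\phi$ on $\mathcal U$ with $\|\widehat\phi-\phi_n\|\le C\eta$ such that, for all positive definite $X\in\mathcal K$, the top-$m$ left singular projector of $A=\bar UX^{-1}J+E$ has leakage*
$$T=X\widehat\phi(X)X.$$

*Proof.* We may take $\bar U$ to be the first $m$ coordinate vectors. Let $E_{\rm top}$ be the first $m$ rows of $E$, and let $Y$ be the remaining rows. Put $z(t)=(t+1)(t+\gamma)/t$ and fix
$$(1+\sqrt\gamma)^2<\rho_0<\rho<z(\bar x^{-2}).$$
Let $G(z)=(z-Y^\top Y)^{-1}$. Let $g(z)$ be the integral of $(z-x)^{-1}$ against the Marchenko–Pastur law with ratio $\gamma$. It solves $\gamma zg^2-(z+\gamma-1)g+1=0$, and $g(z(t))=1/(t+\gamma)$ for $t>\sqrt\gamma$.

*Concentration.* We claim that there are deterministic $g_n\to g$, uniformly on $|z|=\rho$, such that outside a negligible event $\|Y\|^2\le\rho_0$ and, on that circle,
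$$\|JGJ^\top-g_nI\|+\|JGE_{\rm top}^\top\|+\Big\|E_{\rm top}GE_{\rm top}^\top-\frac dng_nI\Big\|\le C\eta. \tag{5}$$
To see this, replace $G$ by $h_z(Y^\top Y)$, where $h_z(x)=(z-\min\{x,\rho_0\})^{-1}$. The two matrices agree with probability $1-e^{-cn}$.

The new matrix is a block of a Lipschitz function of the symmetric dilation of $Y$. It is therefore $C$-Lipschitz in $Y$ for the Frobenius norm. By rotation invariance its mean is $g_n(z)I$, and $g_n\to g$ by the Marchenko–Pastur theorem.

Gaussian concentration controls its entries and its normalized trace. Conditionally on $Y$, Gaussian tails and the Hanson–Wright inequality [Ver18] control the terms containing $E_{\rm top}$. Each bound fails with probability at most $Ce^{-cn\eta^2}$. A net on the circle completes the proof of (5).

*Contour formula.* Put $\Lambda(z,X)=(J+XE_{\rm top})G(z)(J+XE_{\rm top})^\top$. The Schur complement of the lower right block of $z-AA^\top$ is
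$$zX^{-1}\big(X^2-\Lambda(z,X)\big)X^{-1}.$$
By (5), $X^2-\Lambda$ converges uniformly to $X^2-g(z)(I+\gamma X^2)$.

This limit is invertible for $X\in\mathcal K$ and $|z|=\rho$. Indeed, $g(z)$ is nonreal for nonreal $z$, while $g(-\rho)<0$ and $g(\rho)>\bar x^2/(1+\gamma\bar x^2)$. By compactness, the inverse stays bounded on a convex complex neighborhood $\mathcal U$ of $\mathcal K$.

At $z=\rho$, the Schur complement is negative definite. Hence exactly $m$ eigenvalues of $AA^\top$ exceed $\rho$. Integrating the resolvent around the other eigenvalues gives $T=X\widehat\phi(X)X$, where
$$\widehat\phi(X)=\frac1{2\pi i}\oint_{|z|=\rho}\big(X^2-\Lambda(z,X)\big)^{-1}\frac{dz}z.$$
Define $\phi_n$ by replacing $\Lambda$ with $g_n(z)(I+(d/n)X^2)$. Then (5) gives $\|\widehat\phi-\phi_n\|\le C\eta$.

*The limit.* For an eigenvalue $x=t^{-1/2}$ of $X$, the limiting leakage is
$$\frac1{2\pi i}\oint_{|z|=\rho}\frac{dz}{z\,(1-(t+\gamma)g(z))}.$$
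The integrand is asymptotic to $1/z$ at infinity. Its only pole outside the circle is $z(t)$, with residue
$$\frac{(t+\gamma)z'(t)}{z(t)}=\frac{t^2-\gamma}{t(t+1)}. \tag{6}$$
The integral is one minus this residue, which equals $x^2\phi(x)$. Analytic continuation identifies the limit on all of $\mathcal U$. ∎

### A.3 Prescribing the law of a concentrated statistic

The next lemma is the main tool for the lower bounds. If the parameters can move the limit of a statistic in every direction, then a prior can give that statistic any sufficiently smooth law.

**Lemma 3.** *Let $\Phi_0:\mathbb B(x_0,a)\to\mathbb C^\ell$ be bounded and real holomorphic, with $x_0\in\mathbb R^\ell$ and $D\Phi_0(x_0)$ invertible. Put $y_0=\Phi_0(x_0)$. For every sufficiently small $b>0$, there is $c_0>0$ with the following property.*

*Let $\Phi$ be a deterministic and $\Psi$ a random real holomorphic map on $\mathbb B(x_0,a)$, with*
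$$|\Phi-\Phi_0|\le c_0,\qquad|\Psi-\Phi|\le\zeta\le c_0.$$
*Let $Q$ be a probability law with density $e^{-V}$ on $\mathsf B(y_0,6b)$. Assume that $V$ is real holomorphic on $\mathbb B(y_0,6b)$, with $|\nabla V|\le c_0/\zeta$ there. Then there is a law $\nu$ on $\mathsf B(x_0,a)$ such that, for $x\sim\nu$ independent of $\Psi$,*
$$\mathrm{TV}\big(\mathrm{Law}(\Psi(x)),Q\big)\le C\Big(e^{-c_0/\zeta}+Q\big(\mathsf B(y_0,b)^c\big)\Big).$$
*The constants depend on $\Phi_0$ only through bounds on $|\Phi_0|$ and $\|D\Phi_0(x_0)^{-1}\|$.*

*Proof.* By Cauchy's estimates and the inverse function theorem, $\Phi$ has a real holomorphic right inverse on $\mathbb B(y_0,6b)$. After composing with it and translating, we may assume that $\Phi$ is the identity and $y_0=0$.

By the contraction principle, $\Psi$ then has an inverse on $\mathbb B(0,5b)$, which satisfies
$$|\Psi^{-1}(y)-y|\le\zeta,\qquad|\det D\Psi^{-1}(y)-1|\le C\zeta.$$
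The operator that pushes densities forward under $\Psi$ is
$$(\mathcal Lh)(y)=\mathbb E\big[h(\Psi^{-1}(y))\det D\Psi^{-1}(y)\big].$$
It preserves holomorphy. For holomorphic $h$, Cauchy's estimate gives
$$|(I-\mathcal L)h(y)|\le\Big(\frac17+C\zeta\Big)\sup_{\mathbb B(y,8\zeta)}|h|\le\frac14\sup_{\mathbb B(y,8\zeta)}|h|.$$

Let $h_0=e^{-V}$ and $j_0=\lfloor b/(8\zeta)\rfloor$. For $y\in\mathsf B(0,3b)$ and $j\le j_0$, iteration and the bound on $\nabla V$ give
$$|(I-\mathcal L)^jh_0(y)|\le4^{-j}e^{8jc_0}h_0(y)\le3^{-j}h_0(y).$$
Set $h=\sum_{0\le j<j_0}(I-\mathcal L)^jh_0$. On $\mathsf B(0,3b)$ we obtain
$$\tfrac12h_0\le h\le\tfrac32h_0,\qquad|\mathcal Lh-h_0|=|(I-\mathcal L)^{j_0}h_0|\le3^{-j_0}h_0.$$

Thus $h$ defines a positive measure on $\mathsf B(0,3b)$. Its image under $\Psi$ has density $\mathcal Lh$ on $\mathsf B(0,2b)$. Outside that ball, the image has mass at most $\frac32Q(\mathsf B(0,b)^c)$. Its $L^1$ distance from $Q$ is therefore at most $3^{-j_0}+\frac52Q(\mathsf B(0,b)^c)$. Normalizing the measure at most doubles this distance. ∎

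## B Proof of Theorem 1

### B.1 The risk formula

Assume $\varepsilon<\vartheta$, that is, $\beta\mu<1$. The definition of $p=p(\omega)$ is equivalent to
$$\mu(1-p\vartheta)\omega^2-\mu(1+\beta)\omega+\beta(\mu+p\vartheta)=0. \tag{7}$$
This quadratic in $\omega$ has a real root, so its discriminant is nonnegative. That condition reads
$$4p(1-p)\le\frac{\mu(\beta-1)^2}{\beta\vartheta^2}=\frac{\varepsilon^2(1-\vartheta)}{\vartheta^2(1-\varepsilon)}<1.$$
Since $p$ is continuous and $p(1)=0$, it follows that $0\le p<1/2$ on $[1,\beta]$.

The maximum of $p$ is attained in the interior. Differentiating (7) there shows that the root is double, so the first inequality above is an equality. Hence (2) implies (3).

### B.2 Upper bound for AJIVE

We first prove a deterministic inequality.

**Lemma 4.** *Let $\Sigma$ be symmetric, with eigenvalue $1$ on the span of an $r$-frame $Y$ and all other eigenvalues at most $\mu$. Let $\beta^{-1}I\preceq B\preceq I$, with $\beta\mu<1$. Then the top $r$ eigenvalues of $B^{1/2}\Sigma B^{1/2}$ lie in $[\beta^{-1},1]$, and the others are at most $\mu$.*

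*Let the diagonal matrix $\Omega^{-1}$ and the frame $V$ contain these $r$ eigenvalues and their eigenvectors. Then $Z=B^{1/2}V\Omega^{1/2}$ satisfies*
$$Z^\top YY^\top Z\succeq I-p(\Omega).$$

*Proof.* The eigenvalue bounds follow from the Courant–Fischer formula. By construction,
$$Z^\top\Sigma Z=I,\qquad Z^\top B^{-1}Z=\Omega,\qquad B^{-1}Z=\Sigma Z\Omega.$$
Multiplying $(B^{-1}-I)(B^{-1}-\beta I)\preceq0$ by $Z^\top$ and $Z$ gives
$$\Omega Z^\top\Sigma^2Z\Omega-(1+\beta)\Omega+\beta Z^\top Z\preceq0.$$
Let $\Gamma=Z^\top(I-\Sigma)Z$, so that $Z^\top Z=I+\Gamma$. Since $\Sigma(I-\Sigma)\preceq\mu(I-\Sigma)$, we also have $Z^\top\Sigma^2Z\succeq I-\mu\Gamma$. Therefore
$$\beta\Gamma\preceq(\Omega-I)(\beta I-\Omega)+\mu\,\Omega\Gamma\Omega.$$
Because $\mu\|\Omega\|^2<\beta$, iterating this inequality yields
$$\Gamma\preceq(\Omega-I)(\beta I-\Omega)(\beta I-\mu\Omega^2)^{-1}.$$
Finally, $YY^\top\succeq\Sigma-\frac{\mu}{1-\mu}(I-\Sigma)$. Thus $Z^\top YY^\top Z\succeq I-\frac\mu{1-\mu}\Gamma\succeq I-p(\Omega)$. ∎

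Now write $\widetilde P_k=F_kF_k^\top$ as in Lemma 1. Let $\mathcal F$, $\mathcal S$ and $\mathcal N$ be the horizontal concatenations of the $F_k$, the $\bar U_k$ and the $N_k$, each divided by $\sqrt K$. Let $B$ be block diagonal with blocks $I-T_k$. Then
$$\mathcal F=\mathcal SB^{1/2}+\mathcal N(I-B)^{1/2},\qquad\mathcal F\mathcal F^\top=\operatorname{avg}_k\widetilde P_k.$$

All estimates below are uniform over $\Theta$. By Lemma 2 and a union bound, $B\succeq(1-\varepsilon-o(1))I$ with probability tending to one. By (4) and independence,
$$\mathbb E\|\mathcal S^\top\mathcal N\|_F^2+\mathbb E\|\mathcal N^\top\mathcal N-I/K\|_F^2\le C/n. \tag{8}$$
Put $\Sigma=(\mathcal S^\top\mathcal S-I/K)/(1-1/K)$ and $Y=\mathcal S^\top U^\star$. It follows that, in operator norm,
$$\mathcal F^\top\mathcal F=(1-1/K)B^{1/2}\Sigma B^{1/2}+I/K+o_P(1),\qquad U^{\star\top}\mathcal F=Y^\top B^{1/2}.$$
Since $\mathcal S\mathcal S^\top=\operatorname{avg}_kP_k$, Lemma 4 applies with parameters converging to $\mu$ and $\beta$.

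The AJIVE projector is $\mathcal F(\mathcal F^\top\mathcal F)_r^+\mathcal F^\top$, where $(\cdot)_r^+$ denotes the pseudoinverse of the top-$r$ part. The eigengap is bounded below, so this operation is Lipschitz in operator norm. Consequently,
$$U^{\star\top}\widehat U\widehat U^\top U^\star=Y^\top Z\,w(\Omega)Z^\top Y+o_P(1).$$
The matrix $Y^\top Z$ is square. The leading term thus has the same eigenvalues as
$$w(\Omega)^{1/2}Z^\top YY^\top Z\,w(\Omega)^{1/2}\succeq(1-\mathcal R-o(1))I.$$
The loss equals $1-\lambda_{\min}(U^{\star\top}\widehat U\widehat U^\top U^\star)$ and is bounded by one. Hence $\limsup R_{\rm AJIVE}\le\mathcal R$.

### B.3 A family of indistinguishable priors

In both parts of the theorem, write $\mu=1-\vartheta$. Fix $\mu'\in(0,\mu)$ and an $m\times m$ matrix $B_0$ with $(1-\varepsilon)I\prec B_0\prec I$. Put
$$D=\operatorname{diag}(I_r,\sqrt{\mu'}I_q),\qquad M_0=DB_0D.$$
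Given a frame $\bar U_0=[U^\star,H]\in\mathcal O^{n\times m}$, draw independently for each $k$
$$U_k^\star=\sqrt{\mu'}H+\sqrt{1-\mu'}Z_k,\qquad A_k^\star=\bar U_kX_k^{-1}J.$$
Here $Z_k$ is a uniform $q$-frame orthogonal to $\bar U_0$. The matrix $X_k$ is independent of $Z_k$, with a law $\nu$ chosen below.

A Gram matrix computation as in (8) gives
$$\|\operatorname{avg}_kU_k^\star U_k^{\star\top}\|\le\mu'+(1-\mu')/K+o_P(1).$$
Since $1-\theta=\mu+(1-\mu)/K_\infty$, the misalignment condition holds with probability tending to one.

Let $M_k=\bar U_0^\top\widetilde P_k\bar U_0$. By Lemmas 1 and 2, outside a negligible event we can realize $M_k$ as $\Psi(X_k)$, where
$$\Psi(X)=\big(D(I-T)^{1/2}+\Xi T^{1/2}\big)\big(D(I-T)^{1/2}+\Xi T^{1/2}\big)^\top,\qquad T=X\widehat\phi(X)X.$$
Here $\Xi=\bar U_0^\top N_k$ has norm at most $\eta$ by (4). The pair $(\widehat\phi,\Xi)$ and the exceptional event are independent of $X_k$.

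Let $X_0\succ0$ solve $X_0\phi(X_0)X_0=I-B_0$. Then $\|X_0\|<\min\{s^{-1/2},\gamma^{-1/4}\}$, so a small real ball around $X_0$ satisfies the signal constraint and is covered by Lemma 2.

On the corresponding complex ball, $\Psi$ is holomorphic and lies within $C\eta$ of $D(I-X\phi_n(X)X)D$. The latter map converges to $\Phi_0(X)=D(I-X\phi(X)X)D$. The derivative of $\Phi_0$ at $X_0$ is invertible, because all divided differences of $x^2\phi(x)$ on $(0,\infty)$ are positive.

Apply Lemma 3, conditionally on the good event, with $\zeta=C\eta$. Take $Q$ to be the Gaussian law on symmetric matrices with mean $M_0$ and covariance $C_1\eta\,\mathrm{Id}$. The gradient condition holds when $C_1$ is large, and the tail of $Q$ is negligible. We obtain a law $\nu$ for which $M_k$ is at negligible distance from $Q$.

Now let $O\in\mathcal O^{m\times m}$ commute with $M_0$. The law $Q$ is invariant under conjugation by $O$. Moreover, under the prior, the law of $\widetilde P_k$ is invariant under all orthogonal maps fixing $\bar U_0$. Lemma 1 and $\log K=o(n^{1/3})$ therefore give the following.

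> **(I)** Uniformly over orthogonal $O$ commuting with $M_0$, the priors built from $\bar U_0$ and from $\bar U_0O$ induce laws of $(\widetilde P_1,\dots,\widetilde P_K)$ at total variation distance $o(1)$.

Each prior gives $\Theta$ probability $1-o(1)$, and the loss is bounded. The Bayes risk of any mixture of these priors is thus at most $R_{\rm angle}+o(1)$.

In the mixtures below, columns $2,\dots,r$ of $U^\star$ are fixed. Call its first column $u$. For any estimator, choose a unit vector $\widehat x\in\operatorname{col}(\widehat U)$ orthogonal to the fixed columns. Then
$$\|\widehat U\widehat U^\top-U^\star U^{\star\top}\|^2\ge1-\langle\widehat x,u\rangle^2. \tag{9}$$

### B.4 Proof of part (b)

Choose $1-\varepsilon<\alpha<\mu'<\mu$ and $B_0=\alpha D^{-2}$. Then $M_0=\alpha I$. Let $O$ be a uniform orthogonal map of the coordinates $1,r+1,\dots,m$.

The vector $u$ is uniform on the unit sphere of a $(q+1)$-dimensional space. By (I), it is independent of the data up to $o(1)$ in total variation. Hence $\mathbb E\langle\widehat x,u\rangle^2\le1/(q+1)+o(1)$, and (9) proves the claim.

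### B.5 Proof of the lower bound in part (a)

**Choosing the instance.** Let $\omega$ attain the maximum in (2), and write $p=p(\omega)$. In $\mathbb R^2$, set
$$v=(\sqrt{1-p},\sqrt p)^\top,\qquad D_2=\operatorname{diag}(1,\sqrt\mu),\qquad z=D_2^{-1}v,\qquad y=\omega D_2v.$$
Equation (7) says that $\langle y-z,y-\beta z\rangle=0$. Let $\Pi$ be the orthogonal projector onto the span of $y-z$. Then $(\beta-1)\Pi z=y-z$.

Hence $B_2=(I+(\beta-1)\Pi)^{-1}=I-\varepsilon\Pi$ satisfies $B_2y=z$. Equivalently,
$$D_2B_2D_2\,v=v/\omega.$$
The other eigenvalue of $D_2B_2D_2$ is at most $\mu<1/\omega$.

Place $B_2$ in coordinates $(1,r+1)$ and the identity elsewhere. Obtain $B_0$ by moving this matrix slightly toward $(1-\varepsilon/2)I$, and take $\mu'$ slightly below $\mu$.

The corresponding block of $M_0$ has eigenvalues $1/\omega_1>1/\omega_2$. Its top eigenvector makes an angle $\varphi'$ with the first axis. We can make $\omega_1$ and $\sin^2\varphi'$ arbitrarily close to $\omega$ and $p<1/2$.

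**The Bayes risk.** Draw $\bar U_0$ uniformly subject to its fixed columns $2,\dots,r$. Let $v_1,v_2\in\mathbb R^n$ be the images under $\bar U_0$ of the two eigenvectors of the block. Let $O$ be the reflection that negates the second eigenvector.

Use the frames $\bar U_0$ and $\bar U_0O$ with equal probability. Their first columns are $\cos\varphi'\,v_1\pm\sin\varphi'\,v_2$. By (I), the cross terms cancel, so
$$\mathbb E\langle\widehat x,u\rangle^2=\cos^2\varphi'\,\mathbb E\langle\widehat x,v_1\rangle^2+\sin^2\varphi'\,\mathbb E\langle\widehat x,v_2\rangle^2+o(1). \tag{10}$$
On the right, the data are generated from $\bar U_0$. If $K_\infty=\infty$, we bound (10) by $\cos^2\varphi'+o(1)$.

Suppose instead that $K$ is fixed. Let $\mathcal V$ be the span of the $K$ observed subspaces and the fixed columns. Given the data, the law of $(v_1,v_2)$ is invariant under orthogonal maps fixing $\mathcal V$ pointwise. Hence $\mathbb E\langle\widehat x,P_{\mathcal V}^\perp v_i\rangle^2=O(1/n)$, and we may replace $v_i$ by $P_{\mathcal V}v_i$ in (10).

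Apply Lemma 1 with the frame $\bar U_0$, and use $M_k\to M_0$ in probability. Work in an eigenbasis of $M_0$ that contains the coordinate vectors $2,\dots,r$. The Gram matrix of the vectors spanning $\mathcal V$ then has a nonsingular limit, with one block for each eigenvector.

The block belonging to $v_i$ describes $K$ unit vectors with pairwise inner products $1/\omega_i$. Each has inner product $\omega_i^{-1/2}$ with $v_i$. The other blocks are asymptotically orthogonal to $v_i$. Therefore, in probability,
$$|P_{\mathcal V}v_i|^2\to\frac{K/\omega_i}{1+(K-1)/\omega_i}=w(\omega_i),\qquad\langle P_{\mathcal V}v_1,P_{\mathcal V}v_2\rangle\to0.$$

Since $w(\omega_2)\le w(\omega_1)$, expression (10) is at most $\cos^2\varphi'\,w(\omega_1)+o(1)$ in both cases. Apply (9) and let the perturbation of the instance tend to zero. This gives $\liminf R_{\rm angle}\ge\mathcal R$ and completes the proof of Theorem 1. ∎

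## C Proof of Theorem 2

In the present scaling,
$$\psi^2\asymp\min\Big\{1,\ \frac1{sK}+\frac1{snK\theta}+\frac1{s^2\theta^2}\Big\}.$$

### C.1 Upper bound

Put $H=\operatorname{avg}_kP_k^\perp$, $\widetilde H=\operatorname{avg}_k\widetilde P_k^\perp$ and $e=\operatorname{avg}_k\|\widetilde P_k-P_k\|^2$. Since $\|\widetilde P_k^\perp A_k^\star\|\le2\|E_k\|$, we have
$$\|T_k\|=\|\widetilde P_k-P_k\|^2\le4\|E_k\|^2/s.$$
Thus $\mathbb E\|T_k\|\le C/s$ and $\mathbb Ee^2\le C/s^2$.

Let $x\in\operatorname{col}(\widehat U)$ be a unit vector, and let $x_\perp$ be its component orthogonal to $U^\star$. The bottom $r$ eigenvalues of $\widetilde H$ are at most $\|U^{\star\top}\widetilde HU^\star\|\le e$. Consequently,
$$|\widetilde Hx|\le e,\qquad\operatorname{avg}_k|\widetilde P_k^\perp x|^2\le e,\qquad\theta|x_\perp|^2\le x^\top Hx\le4e.$$
The identity $P_k^\perp=\widetilde P_k^\perp-P_k\widetilde P_k^\perp+P_k^\perp\widetilde P_k$ gives
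$$x_\perp=H^+\Big[\widetilde Hx-\operatorname{avg}_kP_k\widetilde P_k^\perp x+\operatorname{avg}_kP_k^\perp\widetilde P_kx_\perp+\operatorname{avg}_kP_k^\perp\widetilde P_kU^\star U^{\star\top}x\Big].$$
The first two terms each contribute at most $e/\theta$. For any vectors $y_k$, Cauchy–Schwarz gives
$$|H^+\operatorname{avg}_kP_k^\perp y_k|^2\le\theta^{-1}\operatorname{avg}_k|y_k|^2.$$
The third term therefore contributes at most $2e/\theta$. Maximizing over $x$, we obtain
$$\|\widehat U\widehat U^\top-U^\star U^{\star\top}\|\le\frac{4e}\theta+\big\|H^+\operatorname{avg}_kP_k^\perp\widetilde P_kU^\star\big\|_F.$$

By Lemma 1, $P_k^\perp\widetilde P_kU^\star=N_kT_k^{1/2}(I-T_k)^{1/2}\bar U_k^\top U^\star$. These matrices are independent and centered. The last term thus has second moment at most
$$\frac C{snK^2}\sum_k\operatorname{tr}\big((H^+)^2P_k^\perp\big)=\frac{C\operatorname{tr}H^+}{snK}\le\frac{C(n+q/\theta)}{snK}.$$
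The final step applies $(1-t)^{-1}\le1+t/\theta$ to the eigenvalues $t$ of $\operatorname{avg}_kU_k^\star U_k^{\star\top}$, which sum to $q$. This proves the upper bound.

### C.2 The two first-order lower bounds

These bounds follow the constructions of [YM25]. Fix a frame $[U^\star,H,Z]$, where $H$ and $Z$ now have $q$ columns each. Set
$$U_k^\star=\sqrt{1-2\theta}\,H+(-1)^k\sqrt{2\theta}\,Z,\qquad A_k^\star=\sqrt s\,\bar U_kJ.$$
The average of $U_k^\star U_k^{\star\top}$ consists of $2\times2$ blocks with trace one and determinant at least $\frac89\cdot2\theta(1-2\theta)\ge\theta$. The instance therefore belongs to $\Theta$.

First vary the first column of $U^\star$, keeping it orthogonal to all other columns of the frame. This is a Gaussian location problem on a sphere of dimension of order $n$, with variance $1/(snK)$ per coordinate. Fano's inequality [Yu97], applied to a packing of a spherical cap, gives risk at least $c\min\{1,1/(sK)\}$.

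Next let $O$ rotate coordinates $(1,r+1)$ by an angle $t$. Replace $[U^\star,H]$ by $[U^\star,H]O$, and replace $J$ by $O^\top J$. The shared projector moves by $\sin t$, while each signal moves by at most $Ct\sqrt{s\theta}$ in Frobenius norm. The total Kullback–Leibler divergence is at most $CsnK\theta t^2$. Le Cam's two-point bound gives risk at least $c\min\{1,1/(snK\theta)\}$.

### C.3 The non-diminishing lower bound

At very high SNR, the fluctuations of the matrix $M_k$ in Appendix B exceed the range over which the loadings can move it. We therefore first find an exact ambiguity for matrices with $m$ columns, and then transfer it to $d$ columns.

Put
$$\lambda^2=4s,\qquad\bar\theta=10\theta\le1,\qquad\delta=\frac1{\lambda^2\bar\theta}.$$
Since $\Theta$ shrinks as $s$ grows, it suffices to prove $R_{\rm angle}\ge c\delta^2$ when $\delta\le\delta_0$, for a small constant $\delta_0$. In that case $\lambda^{-2}\le\delta_0$ as well.

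Fix $\bar U_0\in\mathcal O^{n\times m}$, and let $O$ rotate coordinates $(1,r+1)$ by the angle $c_1\delta$. We build one prior from each of $\bar U_0$ and $\bar U_0O$. Below, $[U^\star,H]$ denotes either frame. We choose the radius $b$ first, then $\delta_0$ and $c_1$ small, and then $C_1$ large.

**Step 1: a common reference law.** Consider a random symmetric matrix supported on $\operatorname{col}(\bar U_0)$. In a given frame, write it as
$$\lambda^2\begin{pmatrix}S_1&\delta S_2\\\delta S_2^\top&\delta S_3\end{pmatrix}.$$
In the frame $\bar U_0$, let $S=(S_1,S_2,S_3)$ be Gaussian with mean $(I,0,I)$ and covariance $C_1\eta\,\mathrm{Id}$. Since $\|O-I\|\le c_1\delta$, changing frames applies to $S$ a linear map within $Cc_1$ of the identity.

For $S$ near $(I,0,I)$, there is a unique factorization
$$S_1=L_1L_1^\top+\delta L_2L_2^\top,\qquad S_2=L_2L_3^\top,\qquad S_3=L_3L_3^\top,$$
with $L_1,L_3$ upper triangular and near $I$. The random matrix then equals $A^\circ A^{\circ\top}$, where
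$$A^\circ=\lambda\big[U^\star L_1,\ \sqrt\delta\,(U^\star L_2+HL_3)\big]\in\mathbb R^{n\times m}.$$
Let $E^\circ$ have independent $N(0,1/n)$ entries. The *reference law* is that of $\operatorname{col}(A^\circ+E^\circ)$. It depends on $A^\circ$ only through $A^\circ A^{\circ\top}$. Up to the negligible event that $S$ leaves the neighborhood, it is therefore the same in both frames.

**Step 2: rewriting noise as unique variation.** Let $L_4$ be an independent upper triangular $q\times q$ Gaussian matrix, with mean $I$ and covariance $C_1\eta\,\mathrm{Id}$. Restrict $(S,L_4)$ to a fixed small ball around $(I,0,I,I)$. This has negligible cost.

Multiply the last $q$ columns of $A^\circ+E^\circ$ on the right by $\delta^{-1/2}L_4$. The column space does not change. Let $L_5$ be the upper triangular Cholesky factor with $L_5^\top L_5=L_4^\top L_4-\delta I$. Splitting the enlarged Gaussian noise into two parts shows that the new matrix has the law of $A^\flat+E'$, where
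$$A^\flat=\lambda\big[U^\star L_1,\ (U^\star L_2+HL_3)L_4+\sqrt{\bar\theta}\,GL_5\big].$$
Here $G\in\mathbb R^{n\times q}$ and $E'\in\mathbb R^{n\times m}$ have independent $N(0,1/n)$ entries.

Put $\tau=L_3L_4L_5^{-1}$, and define $U_k^\star$ by the QR decomposition
$$H\tau+\sqrt{\bar\theta}\,(I-U^\star U^{\star\top})G=U_k^\star L_6. \tag{11}$$
Then $U_k^\star$ is a function of $(G,\tau)$ alone, and
$$A^\flat=\lambda\bar U_kR,\qquad R=\begin{pmatrix}L_1&L_2L_4+\sqrt{\bar\theta}\,U^{\star\top}GL_5\\0&L_6L_5\end{pmatrix}.$$
In either frame, the reference law thus arises from signals whose column spaces contain that frame's $U^\star$.

**Step 3: the leakage has a smooth conditional law.** Let $E_{\rm in}=\bar U_k^\top E'$ and $W=E'^\top P_k^\perp E'$. This pair is independent of $(S,L_4,G)$. Relative to $\bar U_k$, the leakage of $\operatorname{col}(A^\flat+E')$ is
$$T^\flat=I-\big(I+(\lambda R+E_{\rm in})^{-\top}W(\lambda R+E_{\rm in})^{-1}\big)^{-1}.$$
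Condition on $\xi=(G,E_{\rm in},W)$. Outside a negligible event, the matrices $\bar U_0^\top G$, $G^\top G-I$, $E_{\rm in}$ and $W-I$ all have norm at most $\eta$.

The map $(S,L_4)\mapsto(\lambda^2T^\flat,\tau)$ is then real holomorphic on a fixed ball. It lies within $C(\eta+\delta_0)$ of the map
$$(S,L_4)\mapsto\big((R_0R_0^\top)^{-1},L_3\big),\qquad R_0=\begin{pmatrix}L_1&L_2L_4\\0&\operatorname{chol}(L_3^\top L_3+\bar\theta I)L_4\end{pmatrix}.$$
In this display, $L_1,L_2,L_3$ are computed with $\delta=0$, and $\operatorname{chol}$ is the upper triangular Cholesky factor.

This limiting map has a holomorphic local inverse, with bounds uniform in $\bar\theta\in[0,1]$. Indeed, its value determines $L_3$ and the triangular matrix $R_0$, and hence $L_1$, $L_4$ and $L_2$. It sends $(I,0,I,I)$ to $(y_0,I)$, where
$$y_0=\operatorname{diag}\big(I_r,(1+\bar\theta)^{-1}I_q\big).$$

For a small fixed $b\le0.1$, the actual map therefore has a real holomorphic inverse on $\mathbb B(y_0,6b)\times\mathbb B(I,b)$, with uniform bounds. By the change of variables formula, given $\xi$ and $\tau\in\mathsf B(I,b)$, the matrix $\lambda^2T^\flat$ has a density $e^{-V}$ on $\mathsf B(y_0,6b)$.

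Up to a constant, $V$ is the Gaussian exponent composed with this inverse, minus the logarithm of its Jacobian. Thus $V$ is real holomorphic and
$$|\nabla V|\le\frac C{C_1\eta}+C.$$
For small $c_1$ and $\delta_0$, the event $(\lambda^2T^\flat,\tau)\notin\mathsf B(y_0,b)\times\mathsf B(I,b)$ is negligible.

**Step 4: returning to $d$ columns.** Consider the signal $A_k^\star=\lambda\bar U_kx^{-1}J$, with symmetric $x\in\mathsf B(y_0^{1/2},1/4)$. Its nonzero singular values are at least $\sqrt s$, and its condition number is at most $3$.

By Lemma 2, its leakage satisfies $\lambda^2T=x\widehat\phi(x/\lambda)x$. This map is within $C\eta$ of $x\phi_n(x/\lambda)x$, which is within $C\delta_0+o(1)$ of $x^2$. For large $C_1$, Lemma 3 therefore applies with $\Phi_0(x)=x^2$ and the conditional law from Step 3. It gives a law $\nu_{\xi,\tau}$ for $x$.

Define the prior independently for each $k$ as follows. Draw $(\xi,\tau)$, define $U_k^\star$ by (11), and draw $x\sim\nu_{\xi,\tau}$. For exceptional values of $(\xi,\tau)$, take $x=y_0^{1/2}$. All these variables belong to the prior and are independent of the actual noise $E_k$.

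Averaging the bound of Lemma 3 shows that the laws of $(U_k^\star,T)$ and $(U_k^\star,T^\flat)$ are at negligible distance. By Lemma 1, applied conditionally on $U_k^\star$, the law of $\widetilde P_k$ is at negligible distance from the reference law. This holds for both frames.

**Step 5: conclusion.** It remains to check misalignment. For $k\ne l$, project $U_l^\star$ onto the orthogonal complement of $\operatorname{col}(\bar U_0,G_k)$. This complement is orthogonal to $U_k^\star$. By (11), outside a negligible event,
$$\sigma_q^2\big((I-U_k^\star U_k^{\star\top})U_l^\star\big)\ge\frac{(1-C\eta)\bar\theta}{(1+b)^2+\bar\theta+C\eta}\ge4\theta.$$
Hence $\|U_k^{\star\top}U_l^\star\|\le1-2\theta$, and so $\|U_k^\star U_k^{\star\top}+U_l^\star U_l^{\star\top}\|\le2-2\theta$. Averaging over cyclically consecutive pairs proves the misalignment condition.

If $K\le\exp(cn^{1/3})$ with $c$ small, both priors give $\Theta$ probability $1-o(1)$. They induce laws of $(\widetilde P_k)_{k\le K}$ at distance $o(1)$, while their shared projectors differ by $\sin(c_1\delta)$. Le Cam's bound gives $R_{\rm angle}\ge c\delta^2$. Together with Sections C.1 and C.2, this proves Theorem 2. ∎

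## D Proof of Proposition 1

Taking the root $t$ with $|t|>\sqrt\gamma$ extends $f$ holomorphically to $|z|>(1+\sqrt\gamma)^2$, with $f(\infty)=1$. Let $W_k=\sum_{i\le m}f(\widetilde\sigma_{k,i}^2)\widetilde u_{k,i}\widetilde u_{k,i}^\top$. On the event of Lemma 2 with $\bar x=s^{-1/2}$, the residue theorem gives
$$\bar U_k^\top W_k\bar U_k=I-\frac1{2\pi i}\oint_{|z|=\rho}f(z)X_k\big(X_k^2-\Lambda(z,X_k)\big)^{-1}X_k\frac{dz}z.$$
Use (5) to pass to the limit, and evaluate the integral by (6). For each eigenvalue $t^{-1/2}$ of $X_k$, the corresponding limit of the right side is
$$f(z(t))\,\frac{t^2-\gamma}{t(t+1)}=1.$$
With probability tending to one, we therefore have $\bar U_k^\top W_k\bar U_k=I+o(1)$ and $\|W_k\|\le C$ for all $k$, uniformly over $\Theta$.

Use the notation of Section B.2, applying the random rotation of Lemma 1 to $A_k$ itself. Let $\mathcal W$ be block diagonal with blocks $F_k^\top W_kF_k$. Then
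$$\operatorname{avg}_kW_k=\mathcal F\mathcal W\mathcal F^\top,\qquad B^{1/2}\mathcal WB^{1/2}=I+o(1).$$
By (8), $\|\mathcal N\|^2\le1/K+o_P(1)=o_P(1)$. Hence $\operatorname{avg}_kW_k=\operatorname{avg}_kP_k+o_P(1)$.

The matrix $\operatorname{avg}_kP_k$ has top eigenspace $\operatorname{col}(U^\star)$ and eigengap at least $\theta$. The Davis–Kahan theorem [DK70] completes the proof. ∎
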